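\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\mathcal{E}_{\mathrm{hvp}}}
\newcommand{\Eg}{\mathcal{E}_{\mathrm{grad}}}
\newcommand{\SGD}{\textnormal{\textsc{Sgd}}}
\DeclarePairedDelimiter{\nrm}{\|}{\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\textbf{Hessian-Vector Products versus Gradients in Distributed\\ Strongly Convex Optimization with a Fixed Number of Rounds}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
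We study the distributed stochastic Newton model of Bullins et al.\ (2021), in which $M$ machines each make $K$ oracle queries in each of $R$ rounds, on smooth quasi-self-concordant objectives that are also strongly convex. We hold $R$ and the (positive) problem parameters fixed and leave the dimension unrestricted. With stochastic Hessian-vector products, we show that the min-max error is $\Theta(K^{-2^R}+1/(MK))$. Thus no algorithm improves on the quadratic convergence of one Newton step per round. With only independent stochastic gradients of bounded variance, the min-max error is $K^{-\max\{R,2\}}+1/(MK)$, up to factors polylogarithmic in $M$. For $M=K^\gamma$ with $\gamma>1$, reaching the statistical rate up to logarithms therefore takes exactly $\lceil\log_2(1+\gamma)\rceil$ rounds with Hessian-vector products and $\lceil 1+\gamma\rceil$ rounds without them. For a range of $M$, a polynomial gap in error remains even under additive Gaussian gradient noise.
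\end{abstract}

\section{Introduction}

When communication is expensive, the main question about a distributed method is how much it achieves in each round. In the intermittent communication setting \citep{woodworth2021min}, $M$ machines share one objective and exchange information $R$ times. Between exchanges, each machine makes $K$ adaptive queries to a stochastic oracle.

Quadratic objectives can be minimized in one round by averaging independent runs of SGD \citep{woodworth2020local}. \citet{bullins2021stochastic} built on this in their method \textsc{FedSN}, which computes approximate Newton steps by one-shot averaging and uses stochastic Hessian-vector products to do so. Their work raises two questions. First, a Newton method evaluates derivatives at a single point per round, although it is allowed to explore $MK$ points. Could another algorithm gain much more from a round? Second, as they ask in their conclusion, are Hessian-vector products strictly more powerful than independent stochastic gradients? This is not obvious. With enough machines, a product can be estimated to any accuracy by differencing independent gradients.

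We answer both questions for strongly convex objectives. This is the regime in which Newton's method converges quadratically, and in which a few rounds can suffice. Bounds that ignore logarithmic factors in the number of rounds say little here, so we count rounds exactly.

\begin{table}[h]
\centering
\caption{Error on strongly convex objectives with a Lipschitz Hessian, for fixed $R$ and fixed problem parameters. Constants and logarithmic factors are omitted. The first two rows assume more than two moments of the noise.}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Reference & Error & Bound & Access\\
\midrule
\textsc{FedAc} \citep{yuan2020federated} & $K^{-2}+\frac1{MK}$ & upper & gradients\\
\citet{huang2015distributed}, $R=2$ & $K^{-4}+\frac1{MK}$ & upper & stored samples, full Hessians\\
\midrule
Theorem~\ref{thm:hvp} & $K^{-2^R}+\frac1{MK}$ & upper and lower & gradients, Hessian-vector products\\
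Theorem~\ref{thm:grad} & $K^{-\max\{R,2\}}+\frac1{MK}$ & upper and lower & gradients\\
Theorem~\ref{thm:gauss}, $R\ge2$ & $K^{-1-2^{R-2}}M^{-1/2}$ & lower & gradients with Gaussian noise\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Our results}
All of our results hold for fixed $R$ and fixed positive problem parameters, and the lower bounds apply to every randomized algorithm. In Section~\ref{sec:results} we determine the min-max error with Hessian-vector products up to a constant factor (Theorem~\ref{thm:hvp}). Each additional round squares the error until the statistical limit is reached, and nothing faster is possible. We then determine the min-max error with gradients alone, up to logarithms (Theorem~\ref{thm:grad}). There the second round gains no power of $K$, and each later round gains a single factor of $K$. The two oracles are thus exponentially separated in the number of rounds (Corollary~\ref{cor:rounds}), even when the Hessian-vector products are as noisy as the gradients. Theorem~\ref{thm:gauss} gives a smaller separation under additive Gaussian noise. Section~\ref{sec:compare} relates these results to earlier work.

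\section{Preliminaries}\label{sec:setting}

We minimize $F:\R^d\to\R$, with minimizer $x^*$ and minimum $F^*$. We write $\nrm{\cdot}$ for the Euclidean norm of a vector and for the operator norm of a matrix or tensor. Fix parameters $H>\mu>0$ and $B,\alpha,\sigma,\rho>0$. The following are the assumptions of \citet{bullins2021stochastic}, with strong convexity added.

\begin{assumption}\label{as:main}\
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $F$ is three times differentiable, $\mu I\preceq\nabla^2F(x)\preceq HI$ for all $x$, and $\nrm{x^*}\le B$.
\item $F$ is $\alpha$-quasi-self-concordant \citep{bach2010self}: $|\nabla^3F(x)[v,u,u]|\le\alpha\nrm{v}\,\nabla^2F(x)[u,u]$ for all $x,u,v$.
\item The gradient oracle satisfies $\E_z g(x;z)=\nabla F(x)$ and $\E_z\nrm{g(x;z)-\nabla F(x)}^2\le\sigma^2$.
\item The Hessian-vector oracle satisfies $\E_z h(x,u;z)=\nabla^2F(x)u$ and $\E_z\nrm{h(x,u;z)-\nabla^2F(x)u}^2\le\rho^2\nrm{u}^2$.
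\end{enumerate}
\end{assumption}

A query may depend on a shared random seed, on all answers from earlier rounds, and on the same machine's earlier answers in the current round. The output $\hat x$ may depend on the seed and on all answers. Every query uses a fresh sample. Message length and computation are unrestricted.

A \emph{gradient query} $x$ returns $g(x;z)$. A \emph{second-order query} $(x,u)$ returns both $g(x;z)$ and $h(x,u;z')$, where either $z'=z$ or $z'$ is independent of $z$. Our results hold in both cases. The min-max error is
\[
\sup_d\ \inf_{\text{algorithms}}\ \sup_{(F,g,h)\text{ satisfying Assumption~\ref{as:main}}}\ \E F(\hat x)-F^* .
\]
We denote it by $\Eg$ for gradient queries and by $\Eh$ for second-order queries, so that $\Eh\le\Eg$. The letters $c,C$ denote positive constants that depend only on $R,H,\mu,B,\alpha,\sigma,\rho$ and may change between occurrences. While a named constant is being chosen in a proof, $C$ does not depend on it.

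By (a) and (b), $\nabla^2F$ is $\alpha H$-Lipschitz and bounded. Hence
\begin{equation}\label{eq:taylor}
\nrm{\nabla F(x+u)-\nabla F(x)-\nabla^2F(x)u}\le C\min\{\nrm u,\nrm u^2\}.
\end{equation}
All of our hard objectives have the form
\begin{equation}\label{eq:form}
F(x)=\lambda\Big(\tfrac12\nrm x^2-\Phi(x)\Big),\qquad\lambda=\tfrac{\mu+H}2,\qquad
\nrm{\nabla^2\Phi},\ \nrm{\nabla^3\Phi}\le\min\Big\{\tfrac{H-\mu}{2\lambda},\tfrac{\alpha\mu}{\lambda}\Big\}.
\end{equation}
Such an $F$ satisfies (a) and (b) whenever $\nrm{x^*}\le B$.

Finally, fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. For a vector $x$ write $\chi(x)=\chi(\nrm x)$, and for a scalar $t$ write $V(t)=t\chi(t)$. These functions and their first three derivatives are bounded by an absolute constant in every dimension.

\section{Main results}\label{sec:results}

Both of our algorithms use the same local routine. Let $K'=\lfloor K/4\rfloor$. Given stochastic gradients of a function $G$, the routine $\SGD(G)$ starts at $0$, takes $K'$ steps, and returns the last iterate. Its stepsizes are $\eta_t=2^R/(\mu(t+t_0))$ for $t=0,1,\dots$, where $t_0$ is the least positive integer with $\eta_0\le\min\{1/(2H),\mu/(8\rho^2)\}$. The following standard estimate is proved in Appendix~\ref{app:upper}.

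\begin{lemma}\label{lem:sgd}
Let $G$ be $\mu$-strongly convex and $H$-smooth, with an $\alpha H$-Lipschitz Hessian and minimizer $u^*$. Suppose that its stochastic gradient at $u$ is unbiased, with variance at most $2\sigma^2+2\rho^2\nrm u^2$. Then $\hat u=\SGD(G)$ satisfies
\[
\E\nrm{\hat u-u^*}^2+\nrm{\E\hat u-u^*}\le\frac{C(1+\nrm{u^*}^2)}{K}.
\]
If $G$ is quadratic, then also $\nrm{\E\hat u-u^*}\le C\nrm{u^*}K^{-2^R}$.
\end{lemma}

Algorithm~\ref{alg:newton} is essentially the method of \citet{bullins2021stochastic} without the trust region, started from a one-shot average.

\begin{algorithm}[H]
\caption{One Newton step per round}\label{alg:newton}
\begin{algorithmic}
\STATE Round 1: let $x$ be the average over the machines of $\SGD(F)$.
\FOR{rounds $2,\dots,R$}
\STATE Let $G(u)=\frac12u^\top\nabla^2F(x)u+\inner{\nabla F(x)}{u}$, with stochastic gradient $g(x;z)+h(x,u;z')$.
\STATE Machine $m$ computes $u^m=\SGD(G)$. Update $x\gets x+\frac1M\sum_mu^m$.
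\ENDFOR
\STATE \textbf{Return:} $x$
\end{algorithmic}
\end{algorithm}

Our first theorem shows that no algorithm does better.

\begin{theorem}\label{thm:hvp}
Under Assumption~\ref{as:main}, for each fixed $R\ge1$ and all $M,K\ge1$,
\[
c\Big(K^{-2^R}+\frac1{MK}\Big)\le\Eh\le C\Big(K^{-2^R}+\frac1{MK}\Big).
\]
Algorithm~\ref{alg:newton} attains the upper bound. The lower bound holds in dimension $O(\log(2MKR))$, with Gaussian noise, and with $g$ and $h$ obtained by differentiating the same smooth random function.
\end{theorem}

The lower bound, proved in Appendix~\ref{app:hvp}, hides the minimizer in a sequence of nested balls. Inside a ball of radius $a$, the bound on the third derivative allows a linear perturbation of size about $a^2$. This perturbation locates the center of the next ball, whose radius is about $a^2$. The machines together may learn that center, but no single machine learns enough to place a query inside the next ball. Each round therefore opens at most one ball.

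We now turn to gradient queries. A machine can still approximate the Newton step for a known vector $b\approx\nabla F(x)$. It rescales $b$ to length $K^{-1/2}$, which is the size of its own fluctuations, and solves a shifted copy of the original problem. Averaging gives the step with relative error $K^{-1/2}$. In the same round, a finite difference predicts the gradient at the next iterate, so that no further round is spent measuring it. In Algorithm~\ref{alg:grad}, $\bar g^m(y)$ is the average of $K'$ fresh stochastic gradients at $y$ on machine $m$. We set $u^m=0$ if $b=0$, and $Y^m=0$ if $u^m=0$.

\begin{algorithm}[H]
\caption{Approximate Newton steps from independent gradients}\label{alg:grad}
\begin{algorithmic}
\STATE Round 1: let $x$ be the average over the machines of $\SGD(F)$. If $M\le K$ or $R\le2$, return $x$.
\STATE Round 2: let $b=\frac1M\sum_m\bar g^m(x)$.
\FOR{rounds $3,\dots,R$}
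\STATE Let $\tilde b=b/(\sqrt K\nrm b)$ and $G(w)=F(x+w)-\inner{\nabla F(x)-\tilde b}{w}$.
\STATE Machine $m$ computes $u^m=\sqrt K\nrm b\cdot\SGD(G)$, using the gradients $g(x+w;z)-g(x;z')+\tilde b$.
\STATE It then computes $\bar g^m(x)$ and $Y^m=K\nrm{u^m}\Big(\bar g^m\big(x+\frac{u^m}{K\nrm{u^m}}\big)-\bar g^m(x)\Big)$.
\STATE Update $(x,b)\gets\big(x+\frac1M\sum_mu^m,\ \frac1M\sum_m(\bar g^m(x)+Y^m)\big)$.
\ENDFOR
\STATE \textbf{Return:} $x$
\end{algorithmic}
\end{algorithm}

For a matching lower bound we must prevent a machine from composing many finite differences in one round. We split each direction of a chain into many coordinates, of which any one machine sees only a few. The next lemma, proved in Appendix~\ref{app:link}, supplies the links of this chain. A link is bilinear on vectors with small entries, but reacts very weakly to sparse vectors. For $w\in\R^n$, write $S(w)=n^{-1/2}\sum_iw_i$.

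\begin{lemma}\label{lem:link}
For all positive integers $k$ and $n\le n'$, there is a smooth $\psi:\R^n\times\R^{n'}\to\R$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $\nrm{\nabla^3\psi}$ is bounded everywhere by an absolute constant.
\item $\psi(x,y)=S(x)S(y)$ whenever all entries of $x$ and $y$ have modulus less than $k/\sqrt n$.
\item Suppose that $x$ and $y$ each have norm at most $1$ and at most $k$ nonzero entries. Then the restriction of $\nabla_x\psi(x,y)$ to the zero entries of $x$ has norm at most $2k^2/n$. So does the restriction of $\nabla_y\psi(x,y)$ to the zero entries of $y$.
\end{enumerate}
\end{lemma}

For the plain product $S(x)S(y)$, the bound in (c) would be of order $n^{-1/2}$. The improvement to $n^{-1}$ means that the fraction of coordinates a machine sees is roughly squared at each link. After $O(\log\log M)$ links, no machine sees anything. This gives the following theorem, whose lower bound is proved in Appendix~\ref{app:grad}.

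\begin{theorem}\label{thm:grad}
Under Assumption~\ref{as:main}, for each fixed $R\ge1$ and all $M,K\ge1$,
\[
c\Big(\frac{K^{-\max\{R,2\}}}{\log^C(2M)}+\frac1{MK}\Big)\le\Eg\le C\Big(K^{-\max\{R,2\}}+\frac1{MK}\Big).
\]
Algorithm~\ref{alg:grad} attains the upper bound. The lower bound holds in dimension polynomial in $MK$.
\end{theorem}

Comparing exponents in the two theorems gives the number of rounds needed for linear speedup.

\begin{corollary}\label{cor:rounds}
Under Assumption~\ref{as:main}, fix $\gamma>1$, let $M=\lceil K^\gamma\rceil$, and let $K\to\infty$. The least fixed $R$ for which the min-max error is within a polylogarithmic factor of $1/(MK)$ is $\lceil\log_2(1+\gamma)\rceil$ with second-order queries and $\lceil1+\gamma\rceil$ with gradient queries.
\end{corollary}

The hard oracle in Theorem~\ref{thm:grad} has bounded variance, but its noise has rare large values and depends discontinuously on $x$. Our last result, proved in Appendix~\ref{app:gauss}, shows that a strict separation does not need these features.

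\begin{theorem}\label{thm:gauss}
Fix $R\ge2$. For all $M,K\ge1$ and every algorithm that makes gradient queries, there are a dimension $d$ and an objective satisfying Assumption~\ref{as:main}, with $g(x;z)=\nabla F(x)+z$ and $z$ an isotropic Gaussian, such that
\[
\E F(\hat x)-F^*\ge c\,K^{-1-2^{R-2}}M^{-1/2}.
\]
\end{theorem}

For $M=K^\gamma$ with $2^{R-1}<\gamma<3\cdot2^{R-1}-2$, this exceeds $\Eh$ by a power of $K$. For example, two rounds on $K^3$ machines give error $O(K^{-4})$ with Hessian-vector products and $\Omega(K^{-7/2})$ without them.

\section{Comparison with related methods and lower bounds}\label{sec:compare}

\subsubsection*{Comparison with \textsc{FedSN}}
The guarantee of \citet{bullins2021stochastic} does not assume strong convexity. It needs polylogarithmically many rounds and contains the term $\rho B^2/(\sqrt KR)$. Theorem~\ref{thm:hvp} shows how far their approach can be taken when the curvature is bounded below: the error above the statistical limit falls to $K^{-2^R}$ and no further. The lower bound holds for every condition number $H/\mu>1$. Our separation holds for every fixed $\rho>0$, so it covers the scaling that they use for comparisons, such as $H=\sigma=\alpha=\rho=1$. We do not determine the min-max rate without strong convexity.

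\subsubsection*{Comparison with distributed estimators}
The error $K^{-2}+1/(MK)$ of one-shot averaging is due to \citet{zhang2013communication}, who also improve it under additional smoothness. \citet{huang2015distributed} reach $K^{-4}+1/(MK)$ by adding a Newton step with full Hessians. Our upper bound in Theorem~\ref{thm:hvp} iterates this idea with the quadratic solver of \textsc{FedSN}. The main new content of that theorem is its lower bound.

The shifted subproblem in Algorithm~\ref{alg:grad} comes from \citet{shamir2014communication}; see also \citet{jordan2019communication}. \citet{chen2018first} estimate Newton steps from gradient differences. These methods evaluate one sample at several points, which our model does not allow. Accordingly, our lower bounds do not apply to algorithms that can revisit samples.

\subsubsection*{Comparison with earlier lower bounds}
\citet{woodworth2021min} determine the first-order min-max rate for smooth convex objectives up to logarithms. They also give first-order lower bounds under quasi-self-concordance, for convex objectives and zero-respecting algorithms. These results do not cover Hessian-vector products. We borrow from them and from \citet{arjevani2019lower} the idea of hiding a chain behind Bernoulli masks in a randomly embedded subspace. \citet{novoselov2026minimax} use related tools to compare oracle models under interpolation. The new ingredient in Theorem~\ref{thm:grad} is the splitting of each chain direction by Lemma~\ref{lem:link}.

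For exact second-order oracles, \citet{arjevani2019oracle} show that convergence is at best doubly exponential in the number of \emph{queries}, extending a line of work begun by \citet{nemirovski1983problem}. Theorem~\ref{thm:hvp} gives such a limit, with the exact base $2$, in the number of \emph{rounds}, although each round contains $K$ adaptive queries on every machine. Nested families of hard functions were used by \citet{duchi2018minimax} in a model where all queries of a round are chosen in advance. \citet{arjevani2020second} show that Hessian-vector products improve on gradients in sequential non-convex optimization.

\section{Conclusion}
For strongly convex quasi-self-concordant objectives and a fixed number of rounds, one Newton step per round is an optimal use of Hessian-vector products. Independent gradients need exponentially more rounds to reach the statistical rate. Two questions remain. Under additive Gaussian noise we have proved a separation, but not the exact gradient-only rate. Also, our hard objectives have large fourth derivatives, so smoother losses such as the logistic loss may admit faster rates.

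\begin{thebibliography}{99}\small
\bibitem[Arjevani et al.(2019a)]{arjevani2019lower} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.
\bibitem[Arjevani et al.(2019b)]{arjevani2019oracle} Y.~Arjevani, O.~Shamir, and R.~Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Mathematical Programming}, 2019.
\bibitem[Arjevani et al.(2020)]{arjevani2020second} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. \emph{COLT}, 2020.
\bibitem[Bach(2010)]{bach2010self} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 2010.
\bibitem[Ball(1997)]{ball1997elementary} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
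\bibitem[Bullins et al.(2021)]{bullins2021stochastic} B.~Bullins, K.~K. Patel, O.~Shamir, N.~Srebro, and B.~Woodworth. A stochastic Newton algorithm for distributed convex optimization. arXiv:2110.02954, 2021.
\bibitem[Chen et al.(2018)]{chen2018first} X.~Chen, W.~Liu, and Y.~Zhang. First-order Newton-type estimator for distributed estimation and inference. arXiv:1811.11368, 2018.
\bibitem[Duchi et al.(2018)]{duchi2018minimax} J.~Duchi, F.~Ruan, and C.~Yun. Minimax bounds on stochastic batched convex optimization. \emph{COLT}, 2018.
\bibitem[Huang and Huo(2015)]{huang2015distributed} C.~Huang and X.~Huo. A distributed one-step estimator. arXiv:1511.01443, 2015.
\bibitem[Jordan et al.(2019)]{jordan2019communication} M.~I. Jordan, J.~D. Lee, and Y.~Yang. Communication-efficient distributed statistical inference. \emph{JASA}, 2019.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983problem} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
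\bibitem[Novoselov et al.(2026)]{novoselov2026minimax} K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
\bibitem[Shamir et al.(2014)]{shamir2014communication} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem[Woodworth et al.(2020)]{woodworth2020local} B.~Woodworth, K.~K. Patel, S.~Stich, Z.~Dai, B.~Bullins, B.~McMahan, O.~Shamir, and N.~Srebro. Is local SGD better than minibatch SGD? \emph{ICML}, 2020.
\bibitem[Woodworth et al.(2021)]{woodworth2021min} B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\bibitem[Yuan and Ma(2020)]{yuan2020federated} H.~Yuan and T.~Ma. Federated accelerated stochastic gradient descent. \emph{NeurIPS}, 2020.
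\bibitem[Zhang et al.(2013)]{zhang2013communication} Y.~Zhang, J.~Duchi, and M.~Wainwright. Communication-efficient algorithms for statistical optimization. \emph{JMLR}, 2013.
\end{thebibliography}

\appendix

\section{Analysis of Algorithms~\ref{alg:newton} and~\ref{alg:grad}}\label{app:upper}

If $K<4$, both algorithms are understood to return $0$, and the upper bounds are trivial. Assume that $K\ge4$.

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Let $u_t$ be the iterates, and put $D_t=\E\nrm{u_t-u^*}^2$ and $m_t=\nrm{\E u_t-u^*}$. An exact gradient step contracts the distance to $u^*$ by the factor $1-\eta_t\mu$. By the choice of $t_0$,
\[
D_{t+1}\le\big((1-\eta_t\mu)^2+4\eta_t^2\rho^2\big)D_t+\eta_t^2(2\sigma^2+4\rho^2\nrm{u^*}^2)\le(1-\eta_t\mu)D_t+C\eta_t^2(1+\nrm{u^*}^2).
\]
Linearizing $\nabla G$ at $u^*$ gives
\[
m_{t+1}\le(1-\eta_t\mu)m_t+\tfrac12\alpha H\eta_tD_t .
\]
With $s=t+t_0$ we have $2/s\le\eta_t\mu\le1/2$ and $(1-\frac2s)\frac1s+\frac1{s^2}\le\frac1{s+1}$. Induction gives the bound $C(1+\nrm{u^*}^2)/(t+t_0)$, first for $D_t$ and then for $m_t$. If $G$ is quadratic, the linearization is exact, and $m_{K'}\le\nrm{u^*}\prod_{t<K'}(1-\eta_t\mu)\le\nrm{u^*}\big(t_0/(K'+t_0)\big)^{2^R}$.
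\end{proof}

Since the noise has only two moments, we use the following notation. For a random variable $Z\ge0$ and a number $t\ge0$, write $Z\lessdot t$ if
\[
Z\le Ct+\zeta\quad\text{for some }\zeta\ge0\text{ with }\E\zeta^2\le C/(MK).
\]
Such bounds can be added, multiplied by constants, and scaled by factors in $[0,1]$. Moreover,
\begin{equation}\label{eq:rules}
Z\lessdot t\quad\Longrightarrow\quad\min\{Z,Z^2\}\lessdot t^2\quad\text{and}\quad\E Z^2\le C\Big(t^2+\frac1{MK}\Big).
\end{equation}
For the first conclusion, note that either $Z\le2Ct$ or $Z\le2\zeta$. We will also use that an average of $M$ conditionally i.i.d.\ vectors has conditional variance $1/M$ times that of one of them.

Write $e=\nrm{x-x^*}$ and $A=\nabla^2F(x)$ at the current iterate, and mark the next iterate with a subscript $+$. By \eqref{eq:taylor},
\begin{equation}\label{eq:newton}
\nrm{x-A^{-1}\nabla F(x)-x^*}\le C\min\{e,e^2\}.
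\end{equation}
Lemma~\ref{lem:sgd} shows that $e\lessdot1/K$ after round 1. Since $F(x)-F^*\le He^2/2$, it suffices by \eqref{eq:rules} to bound $e$ in this sense after the last round.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:hvp}]
Suppose that $e\lessdot K^{-2^{r-1}}$ after round $r<R$. The next subproblem is quadratic. Its minimizer $u^*=-A^{-1}\nabla F(x)$ satisfies $\nrm{u^*}\le Ce$, and its gradient estimator has variance at most $2\sigma^2+2\rho^2\nrm u^2$. By Lemma~\ref{lem:sgd} and \eqref{eq:newton},
\[
e_+\le C\min\{e,e^2\}+CK^{-2^R}e+\zeta,\qquad\E\zeta^2\le\frac{C(1+\E e^2)}{MK}\le\frac C{MK}.
\]
Hence $e_+\lessdot K^{-2^r}$. By induction, $e\lessdot K^{-2^{R-1}}$ after round $R$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:grad}]
If $M\le K$ or $R\le2$, the bound after round 1 suffices. Assume otherwise. Each round uses at most $4K'\le K$ queries per machine. Let $\delta=\nrm{b-\nabla F(x)}$. We show that after round $r\ge2$,
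\[
e\lessdot K^{-r/2},\qquad\delta\lessdot K^{-(r+1)/2}.
\]
This holds for $r=2$, because then $\E\delta^2\le C/(MK)$. Assume it for some $r$, and put $a=\nrm b$. Then $a\le He+\delta\lessdot K^{-r/2}$. Since $M>K$, this also gives $\E a^2\le C/K^2$.

Let $\E_r$ denote expectation given the first $r$ rounds. The minimizer $w^*$ of $G$ solves $\nabla F(x+w^*)-\nabla F(x)=-\tilde b$. Thus $\nrm{w^*}\le C/\sqrt K$, and \eqref{eq:taylor} gives $\nrm{w^*+A^{-1}\tilde b}\le C/K$. By Lemma~\ref{lem:sgd},
\[
\nrm{\E_ru^m+A^{-1}b}\le Ca/\sqrt K,\qquad\E_r\nrm{u^m}^2\le Ca^2 .
\]
The average $\bar u$ of the $u^m$ therefore satisfies $\nrm{\bar u+A^{-1}b}\lessdot K^{-(r+1)/2}$ and $\nrm{\bar u}\lessdot K^{-r/2}$. By \eqref{eq:newton},
\[
e_+\le C\min\{e,e^2\}+\delta/\mu+\nrm{\bar u+A^{-1}b}\lessdot K^{-(r+1)/2}.
\]

Given $u^m$, the vector $Y^m-Au^m$ has mean of norm at most $C\nrm{u^m}/K$ by \eqref{eq:taylor}, and variance at most $CK\nrm{u^m}^2$. So its average over the machines has norm at most $Ca/K+\zeta$, where $\E\zeta^2\le CK\,\E a^2/M\le C/(MK)$. Finally,
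\[
\delta_+\le\Big\|\frac1M\sum_m\bar g^m(x)-\nabla F(x)\Big\|+\Big\|\frac1M\sum_m(Y^m-Au^m)\Big\|+C\min\{\nrm{\bar u},\nrm{\bar u}^2\}\lessdot K^{-(r+2)/2}+K^{-r}.
\]
As $r\ge2$, this completes the induction.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:hvp}}\label{app:hvp}

\paragraph{The oracle.}
Let $Z$ be the smooth centered Gaussian field on $\R^d$ with covariance $\exp(-\nrm{x-x'}^2/2)$, and let $\varsigma=\min\{\sigma,\rho/\sqrt3\}$. Each sample is an independent copy of $f=F+\varsigma d^{-1/2}Z$, and the oracles return $\nabla f(x)$ and $\nabla^2f(x)u$. Differentiating the covariance shows that the two errors are independent centered Gaussians, with covariances
\begin{equation}\label{eq:cov}
\frac{\varsigma^2}dI\qquad\text{and}\qquad\frac{\varsigma^2}d\big(\nrm u^2I+2uu^\top\big).
\end{equation}
This holds whether or not the two oracles use the same sample. Assumptions~\ref{as:main}(c) and (d) follow.

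\paragraph{The statistical term.}
Take $d=1$ and $F(x)=\frac\lambda2(x\mp t)^2$ with $t=c/\sqrt{MK}\le B$. The two transcripts have Kullback--Leibler divergence $2MKR\lambda^2t^2/\varsigma^2$, which is at most $1/2$ for small $c$. Le Cam's two-point bound gives error at least $c/(MK)$.

\paragraph{The objective.}
For the other term, let $d\ge16\log(4MKR)$ and let $\varepsilon>0$ be a small constant. Put
\[
a_0=\varepsilon/\sqrt K,\qquad a_j=\varepsilon a_{j-1}^2,\qquad\text{so that}\qquad a_j^2=\varepsilon^{-2}(\varepsilon^4/K)^{2^j}.
\]
Draw $v_0,\dots,v_R$ independently, with $v_j$ uniform on the sphere of radius $a_j$. Let $y_j=\sum_{i<j}v_i$. For $j\ge1$, let $s_j=a_{j-1}/2$ and let $\mathcal B_j$ be the closed ball with center $y_j$ and radius $s_j$. Define
\begin{equation}\label{eq:nested}
\Phi_r(x)=\inner{v_0}{x}+\sum_{j=1}^r\chi\Big(\frac{x-y_j}{s_j}\Big)\inner{v_j}{x-y_j},
\end{equation}
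and define $F$ by \eqref{eq:form} with $\Phi=\Phi_R$.

The $j$th summand has gradient at most $Ca_j$, Hessian at most $Ca_j/s_j\le C\varepsilon a_{j-1}$, and third derivative at most $Ca_j/s_j^2\le C\varepsilon$. The last two vanish outside the shell $s_j/2\le\nrm{x-y_j}\le s_j$. For small $\varepsilon$ we have $3a_j<s_j/2$, so $\mathcal B_{j+1}$ lies strictly inside the inner boundary of this shell. The shells are therefore disjoint, and \eqref{eq:form} holds.

Since $\nrm{y_{R+1}-y_j}\le2a_j$, every cutoff equals $1$ near $y_{R+1}$. Hence $x^*=y_{R+1}$, and $\nrm{x^*}\le2a_0\le B$. The nesting also gives
\begin{equation}\label{eq:outside}
\Phi_R=\Phi_{r-1}\quad\text{outside }\mathcal B_r .
\end{equation}

\paragraph{An idealized run.}
Run the algorithm with the same seed and noise, but answer the queries of round $r$ using $\Phi_{r-1}$ in place of $\Phi_R$. By \eqref{eq:outside}, this run agrees with the real one unless, for some $r$, one of its queries in round $r$ lies in $\mathcal B_r$.

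Fix a round $r$ and a machine in the idealized run. Condition on the seed, on $v_0,\dots,v_{r-2}$, and on all answers from earlier rounds. Then $v=v_{r-1}$ is still uniform on its sphere. Let $P_v$ be the law of this machine's transcript in round $r$. Let $P_0$ be the same law when $v$ is replaced by $0$ in $\Phi_{r-1}$.

This replacement changes the gradient and the Hessian by at most $Ca_0$ at every point. For Gaussians with common covariance $\Sigma$ and mean difference $\Delta$, the likelihood ratio has second moment $\exp(\Delta^\top\Sigma^{-1}\Delta)$. By \eqref{eq:cov}, this is at most $\exp(Cda_0^2)$ for each answer, whatever the query. (If $u=0$, the second answer is $0$ and can be ignored.) Conditioning successively on the $K$ answers gives, for small $\varepsilon$,
\begin{equation}\label{eq:chi}
\E_{P_0}\Big(\frac{dP_v}{dP_0}\Big)^2\le\exp(CdKa_0^2)\le e^{d/8}.
\end{equation}

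A uniform unit vector has inner product at least $\theta\in[0,1/\sqrt2]$ with a fixed unit vector with probability at most $e^{-d\theta^2/2}$ \citep[Lemma 2.2]{ball1997elementary}. If $x\in\mathcal B_r$, then $\nrm{x-y_{r-1}-v}\le\nrm v/2$, so the angle between $v$ and $x-y_{r-1}$ is less than $\pi/4$. Under $P_0$ the queries are independent of $v$. Hence, averaged over $v$, some query lies in $\mathcal B_r$ with $P_0$-probability at most $Ke^{-d/4}$. By \eqref{eq:chi} and Cauchy--Schwarz, the corresponding probability under $P_v$ is at most $\sqrt Ke^{-d/16}$. A union bound over machines and rounds shows that the two runs agree with probability at least $3/4$.

The idealized output does not depend on $v_R$. Since $v_R$ is symmetric, this output is at distance at least $a_R$ from $x^*=y_R+v_R$ with probability at least $1/2$. The real output is thus that far from $x^*$ with probability at least $1/4$. So for some choice of the $v_j$,
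\[
\E F(\hat x)-F^*\ge\mu a_R^2/8\ge cK^{-2^R}.
\]
The larger of our two lower bounds is at least half their sum, which completes the proof.\qed

\section{Proof of Lemma~\ref{lem:link}}\label{app:link}

In this section $C$ is an absolute constant. Let $\vartheta(t)=\chi(t/2)-\chi(t)$, which vanishes unless $\frac12<|t|<2$. Let $\omega(t)=(1-\chi(2t))^2$. It vanishes near $0$, equals $1$ for $|t|\ge\frac12$, and satisfies $(\omega')^2\le C\omega$. For a vector $w$ of any dimension, define
\[
P(w)=\sum_iw_i\vartheta(w_i),\qquad N(w)=\sum_i\omega(w_i),\qquad W(w)=P(w)\,\chi\Big(\frac{N(w)}{2k}\Big).
\]

We claim that $W$ and its first three derivatives are bounded by $Ck$. It suffices to consider points with $N(w)\le2k$. At such a point, at most $2k$ entries have modulus at least $\frac12$, so $|P|\le Ck$ and $\nrm{\nabla P}\le C\sqrt k$. Also $\nrm{\nabla N}^2\le CN\le Ck$. The second and third derivatives of $P$ and $N$ are diagonal tensors with bounded entries, so their norms are at most $C$. The chain and product rules prove the claim.

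Let $s_0=2k/\sqrt n$, and define
\[
\psi(x,y)=S(x)S(y)-\sum_{s\in\{s_0,2s_0,4s_0,\dots\}}s^2\left[\frac1{\sqrt n}V\Big(\frac{S(y)}s\Big)W\Big(\frac xs\Big)+\frac1{\sqrt{n'}}V\Big(\frac{S(x)}s\Big)W\Big(\frac ys\Big)\right].
\]
We have $W(w/s)=0$ whenever $\nrm w_\infty\le s/2$. So the sum is locally finite, $\psi$ is smooth, and (b) holds. The term at scale $s$ has third derivative at most $Ck/(s\sqrt n)$. These bounds sum to at most $2Ck/(s_0\sqrt n)=C$, which proves (a).

For (c), note that $|S(x)|,|S(y)|\le\sqrt{k/n}\le s_0/2$. Thus $V'=1$ at both arguments, at every scale. Also $N(x/s)\le k$, so $W(x/s)=P(x/s)$. Summing over scales telescopes:
\[
\sum_ssW(x/s)=\sum_ix_i\sum_s\vartheta(x_i/s)=\sum_ix_i\big(1-\chi(x_i/s_0)\big).
\]
If $y_j=0$, then $\partial_jW(y/s)=0$, because $\vartheta$ and $\omega$ vanish near $0$. Therefore
\[
\Big|\frac{\partial\psi}{\partial y_j}(x,y)\Big|=\frac1{\sqrt{nn'}}\Big|\sum_ix_i\chi(x_i/s_0)\Big|\le\frac{ks_0}{\sqrt{nn'}}.
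\]
The same computation, with $x$ and $y$ exchanged, gives the same bound on $|\partial\psi/\partial x_i|$ when $x_i=0$. Each restriction has at most $n'$ entries, so its norm is at most $ks_0/\sqrt n=2k^2/n$.\qed

\section{Proof of the lower bound in Theorem~\ref{thm:grad}}\label{app:grad}

The statistical term and the case $R=1$ follow from Theorem~\ref{thm:hvp}. Let $R\ge2$. For a large constant $C_1$, set
\[
D=1+\lceil\log_2\log_2(16MR)\rceil,\quad k=\lceil\log_2(16MRD)\rceil,\quad Q=\lceil C_1k^4DK\rceil,\quad\beta=Q^{-1/2},\quad J_\ell=2^{2^\ell}Q .
\]
Note that $J_{\ell-1}^2=QJ_\ell$.

\paragraph{The objective.}
We divide the indices of a vector $y\in\R^n$ into blocks, grouped into $R$ stages, and give each block a probability $p$.
\begin{itemize}[itemsep=0.1em]
\item Stage 1 is a single block $y_1$ of size $4k$, with $p=1/(4kK)$.
\item Each stage $r=2,\dots,R$ has blocks $y_{r,1},\dots,y_{r,D}$. Block $(r,\ell)$ has $p=1/(KJ_\ell)$. Its size is $J_\ell$ if $\ell<D$, and $J_{D-1}$ if $\ell=D$.
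\end{itemize}
Let $v\in\R^{4k}$ have equal positive entries and norm $\beta$. For a small constant $\kappa\le1/4$, and with $\psi$ from Lemma~\ref{lem:link}, define
\begin{align*}
\varphi(y)=\inner{v}{y_1}+\kappa\bigg[\beta^3\chi\Big(\frac{2(y_1-v)}\beta\Big)V\Big(\frac{S(y_{2,1})}\beta\Big)
&+\sum_{r=2}^R\sum_{\ell=1}^{D-1}\psi(y_{r,\ell},y_{r,\ell+1})\\
&+\sum_{r=2}^{R-1}\beta^3V\Big(\frac{S(y_{r,D})}\beta\Big)V\Big(\frac{S(y_{r+1,1})}\beta\Big)\bigg].
\end{align*}
Each term in the bracket has third derivative at most $C$. At the origin, its value and gradient vanish and its Hessian is at most $C$. Each block occurs in at most two of these terms. Hence $\varphi$ and its first three derivatives are at most $C(\beta+\kappa)$ on the unit ball.

Give each index $i\in[n]$ its own group of $d_0$ coordinates of $\R^d$, where $d=nd_0$. Choose a position $\pi(i)$ uniformly in that group, independently for each $i$. Let $\iota:\R^n\to\R^d$ be the isometry that places entry $i$ at position $\pi(i)$. Define $F$ by \eqref{eq:form} with
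\[
\Phi(x)=\chi(x)\,\varphi(\iota^\top x).
\]
The bounds in \eqref{eq:form} hold for small $\kappa$ and large $C_1$.

\paragraph{The minimizer.}
List the $T=(R-1)D$ blocks of stages $2,\dots,R$ in order. Let $L$ be the adjacency matrix of this path, with weight $1$ within a stage and weight $\beta$ between stages. Put
\[
X=\kappa\beta^2(I-\kappa L)^{-1}(1,0,\dots,0)^\top .
\]
Since $\nrm L\le2$, we have $\nrm X\le\beta^2/2$. All terms of the Neumann series are nonnegative, so
\begin{equation}\label{eq:last}
X_T\ge\kappa^T\beta^R .
\end{equation}
Let $y^*_1=v$, and let the $j$th listed block of $y^*$ be the constant vector on which $S$ equals $X_j$. Then $\nrm{y^*}\le2\beta<\min\{B,\frac12\}$. Near $\iota y^*$, all the cutoffs in the formulas for $\varphi$ and $\Phi$, including those in $V$, equal $1$, and Lemma~\ref{lem:link}(b) applies to every link. The equation $\nabla F(\iota y^*)=0$ thus reduces to the definition of $X$. Hence $x^*=\iota y^*$.

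\paragraph{The oracle.}
A sample consists of independent Bernoulli coins. There is a coin $z_i$ for each index $i$, with the probability $p$ of its block, and one more coin $z_0$ with probability $p_0=1/(16MKR)$. If $\nrm x\ge1$, the oracle returns the exact gradient $\lambda x$. Otherwise it proceeds as follows, with a threshold $\tau>0$ and with $\sigma_0^2=\sigma^2/(2\lambda^2RD)$.
\begin{enumerate}[itemsep=0.1em]
\item Let $\tilde y$ be $\iota^\top x$ with all entries of modulus at most $\tau$ set to zero. Let $q=\nabla\varphi(\tilde y)$.
\item In each block, consider the restriction of $q$ to the zero entries of $\tilde y$. If its squared norm is at most $\sigma_0^2p$, \emph{mask} the block: replace each of these entries $q_i$ by $q_iz_i/p$. Call the resulting vector $\hat q$.
\item With $\Delta=\nabla\Phi(x)-\chi(x)\iota q-\varphi(\tilde y)\nabla\chi(x)$, return
\[
g(x;z)=\lambda\Big(x-\chi(x)\iota\hat q-\varphi(\tilde y)\nabla\chi(x)-\frac{z_0}{p_0}\Delta\Big).
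\]
\end{enumerate}
This estimator is unbiased. There are at most $RD$ blocks, so masking contributes variance at most $\sigma^2/2$. Also $\nrm\Delta\le C\tau\sqrt n$. We choose $\tau$ small enough that $\lambda^2\nrm\Delta^2/p_0\le\sigma^2/2$ for all $x$ and that $\tau\sqrt n\le X_T/2$. Then Assumption~\ref{as:main}(c) holds. For (d), take $h$ to be exact.

\paragraph{A good event.}
Let $\mathcal G$ be the event that the following three statements hold.
\begin{enumerate}[label=(\roman*),itemsep=0.1em]
\item The coin $z_0$ never succeeds.
\item In round $r$, each machine has at most $k$ successful coins in each block of stage $r$.
\item In round $r\ge2$, no coin of block $(r,D)$ succeeds.
\end{enumerate}
Statement (i) fails with probability at most $1/16$. Each count in (ii) is binomial with mean at most $1$, so it exceeds $k$ with probability at most $1/(k+1)!\le2^{-k}$. Thus (ii) fails with probability at most $MRD2^{-k}\le1/16$. Statement (iii) fails with probability at most $MRJ_{D-1}/J_D=MR\,2^{-2^{D-1}}\le1/16$.

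Fix the algorithm's seed and an outcome of the coins in $\mathcal G$. Only $\pi$ remains random. At a query in round $r$, call an index \emph{known} if it belongs to an earlier stage, or if it belongs to stage $r$ and its coin has already succeeded on this machine in this round. These sets do not depend on $\pi$.

\paragraph{What an answer reveals.}
We claim that if $\tilde y$ is supported on known indices in round $r$, then $q$ vanishes on all later stages and every block of stage $r$ is masked.

Suppose first that $r=1$. At least $3k$ of the $4k$ entries of $\tilde y_1$ vanish, so $\nrm{\tilde y_1-v}\ge\sqrt3\beta/2$. The first term in the bracket therefore vanishes near $\tilde y$. All other terms in the bracket have zero arguments. So $q$ equals $v$ on stage 1 and $0$ elsewhere. The block is masked because $\beta^2\le\sigma_0^2/(4kK)$ for large $C_1$.

Now let $r\ge2$. By (iii), $\tilde y$ vanishes on block $(r,D)$ and on all later stages. Every term that involves a later stage then has zero arguments, and hence zero gradient. By (ii), Lemma~\ref{lem:link}(c) applies to all links within stage $r$. Consider the restriction of $q$ to the zero entries of block $(r,\ell)$. The term preceding this block contributes norm at most $2k^2/J_{\ell-1}$ if $\ell\ge2$, and at most $C\beta^2=2C/J_0$ if $\ell=1$. The term following it contributes at most $2k^2/J_\ell$ if $\ell<D$, and nothing if $\ell=D$. For large $C_1$, the squared norm is therefore at most
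\[
\frac{Ck^4}{J_{\ell-1}^2}=\frac{Ck^4K}Q\cdot\frac1{KJ_\ell}\le\sigma_0^2p .
\]
This proves the claim. In particular, $\hat q$ is supported on the known indices and on those indices of stage $r$ whose coins succeed at the present query.

\paragraph{An idealized run.}
Run the algorithm with the unknown entries of $\tilde y$ set to zero in step 1. By (i), the claim, and induction, each query in this run depends on $\pi$ only through the positions of the indices known at that query. By (iii), the output does not depend on the positions of block $(R,D)$. We treat the output as one more query, for which exactly this block is unknown.

If $\nrm x<1$, at most $\tau^{-2}$ entries of $x$ exceed $\tau$ in modulus. So for any query and any unknown index $i$, the probability that $\nrm x<1$ and $|x_{\pi(i)}|>\tau$ is at most $1/(\tau^2d_0)$. Take $d_0=\lceil16n(MKR+1)/\tau^2\rceil$. With probability at least $15/16$ this never happens, and then the real and idealized runs agree.

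In that case, either $\nrm{\hat x}\ge1$, or all entries of $\hat x$ at the positions of block $(R,D)$ have modulus at most $\tau$. Both alternatives give $\nrm{\hat x-x^*}\ge X_T/2$. Including the probability of $\mathcal G$, this holds with probability at least $3/4$. By \eqref{eq:last}, for some $\pi$,
\[
\E F(\hat x)-F^*\ge\frac{3\mu}{32}\kappa^{2T}Q^{-R}\ge\frac{cK^{-R}}{\log^C(2M)} .
\]
Finally, $J_{D-1}\le(16MR)^2Q$. Hence $n$, $1/\tau$ and $d$ can all be taken polynomial in $MK$.\qed

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

We use the notation of Appendix~\ref{app:hvp}, decreasing $\varepsilon$ if necessary. Let $a=a_{R-1}$ and $s=(MK^2a^2)^{-1/4}$. Since $s^2a^2=a/(K\sqrt M)$ and $a\ge cK^{-2^{R-2}}$, it suffices to prove a lower bound of $cs^2a^2$. If $s>1$, then $s^2a^2\le s^4a^2\le1/(MK)$. If $s<8a$, then $s^2a^2\le CK^{-2^R}$. Appendix~\ref{app:hvp} covers both cases, because its gradient noise is an isotropic Gaussian whose law does not depend on $x$. So assume that $8a\le s\le1$.

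\paragraph{The objective.}
Write $x=(x_1,x_2,x_3)\in(\R^d)^3$, and let the noise have covariance $\sigma^2I/(3d)$. We let $d\to\infty$ with everything else fixed. Draw $v_0,\dots,v_{R-2}$ uniformly from their spheres in the first factor, and $v=v_{R-1}$ uniformly from its sphere in the second. Let $U$ be a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. For a small constant $\kappa$, take
\[
\Phi=\Phi_{R-1}+\Gamma_U,\qquad\Gamma_U(x)=\kappa s\,\chi\big((x_2,x_3)/s\big)\inner{x_3}{Ux_2}.
\]
With probability $1-o(1)$ we have $\nrm U\le3$. Then the second and third derivatives of $\Gamma_U$ are at most $C\kappa$, so \eqref{eq:form} holds. The minimizer is given by
\[
x_1^*=y_{R-1},\qquad x_2^*=(I-\kappa^2s^2U^\top U)^{-1}v,\qquad x_3^*=\kappa sUx_2^* .
\]
Indeed, $\nrm{(x_2^*,x_3^*)}\le2a$, so all cutoffs equal $1$ near this point and the gradient vanishes there. For small $\kappa$,
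\begin{equation}\label{eq:third}
\nrm{x_3^*-\kappa sUv}\le\kappa sa/4 .
\end{equation}

\paragraph{Queries are nearly orthogonal to $v$.}
Consider the idealized run that uses $\Phi_{r-1}+\Gamma_U$ in round $r$. Conditioning also on $U$, the argument of Appendix~\ref{app:hvp} shows that it agrees with the real run with probability $1-o(1)$. We work in the idealized run from now on.

Let $\hat v=v/a$. In round $R$, replacing $v$ by $0$ changes gradients by at most $Ca$. So \eqref{eq:chi} holds with right side $\exp(C_2dKa^2)$ for a constant $C_2$. Put $\theta^2=4C_2Ka^2$, which is at most $1/2$ for small $\varepsilon$. As before, the spherical cap bound and Cauchy--Schwarz show that a given machine violates
\begin{equation}\label{eq:corr}
|\inner{\hat v}{x_2}|\le\theta\nrm{x_2}
\end{equation}
in round $R$ with probability at most $\sqrt{2K}\exp(-C_2dKa^2/2)=o(1)$. Queries in earlier rounds are independent of $v$. Hence, with probability $1-o(1)$, all $MKR$ queries satisfy \eqref{eq:corr}.

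\paragraph{The vector $Uv$ remains uncertain.}
Condition on the seed, all the $v_j$, and the whole transcript, and suppose that \eqref{eq:corr} holds throughout. For the $t$th query $x^{(t)}$, let $\mathcal T_t$ be the linear map $E\mapsto\nabla\Gamma_E(x^{(t)})$ on matrices. Each answer is affine in $U$ with independent Gaussian noise, and each query is determined by earlier answers. The posterior of $U$ is therefore Gaussian, with precision operator
\[
\Pi=d\cdot\mathrm{Id}+\frac{3d\lambda^2}{\sigma^2}\sum_t\mathcal T_t^*\mathcal T_t .
\]
Let $E_i$ be the matrix whose $i$th row is $\hat v^\top$ and whose other rows vanish. It has unit Frobenius norm, and $\inner{U}{E_i}=(U\hat v)_i$. The map $\mathcal T_t$ vanishes unless $\nrm{(x_2,x_3)}\le s$ at the query. Differentiating $\Gamma_{E_i}$ and using \eqref{eq:corr} gives $\sum_i\nrm{\mathcal T_tE_i}^2\le C\kappa^2s^4(d\theta^2+1)$. Since $MKs^4\theta^2=4C_2$, we obtain $\sum_i\inner{E_i}{\Pi E_i}\le2d^2$ for small $\kappa$ and large $d$. The total posterior variance of $U\hat v$ is then
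\[
\sum_i\inner{E_i}{\Pi^{-1}E_i}\ge\sum_i\frac1{\inner{E_i}{\Pi E_i}}\ge\frac{d^2}{2d^2}=\frac12 .
\]

Every Gaussian vector $\xi$, centered or not, satisfies $\E\nrm\xi^4\le3(\E\nrm\xi^2)^2$. Apply the Paley--Zygmund inequality to $\nrm\xi^2$ with $\xi=U\hat v-\hat x_3/(\kappa sa)$. It shows that $\nrm{\hat x_3-\kappa sUv}\ge\kappa sa/2$ with conditional probability at least $1/12$. Together with \eqref{eq:third}, this implies that with probability at least $1/12-o(1)$ the instance is admissible, the two runs agree, and $\nrm{\hat x-x^*}\ge\kappa sa/4$. Some admissible instance therefore has expected error at least $cs^2a^2$.\qed

\end{document}
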